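\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}[2]{\mathbb{D}\left({#1}\,\|\,{#2}\right)}

\begin{document}

\title{When Picard's Iteration Converges in Relative Entropy:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ng and Han state that the path laws of the Picard iterates of a scalar stochastic differential equation converge in relative entropy, provided that the coefficients are Lipschitz and of linear growth and that the diffusion coefficient is bounded away from zero. They also state that the relative entropies with respect to the driftless equation converge. We show by an example that both assertions are false in this generality. We then give a short proof of both in every case in which they are true: each is equivalent to the condition that the diffusion coefficient eventually takes the same values along consecutive iterates. This condition always holds for additive noise. The same proof gives both assertions under the original hypotheses alone if only the drift is frozen at the previous iterate. It rests on a single inequality, derived from Girsanov's theorem, and uses no formula for the densities. For a Gaussian feedback channel with bounded input energy, it also improves Ng and Han's rate of convergence of the mutual information.
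\end{abstract}

\section{Introduction}

Fix $T>0$, and for $\psi\in C[0,T]$ write $\|\psi\|_t=\sup_{0\le s\le t}|\psi(s)|$. Let $W$ be a standard Brownian motion, and let $\xi$ be a continuous process, independent of $W$, with $\E\|\xi\|_T^2<\infty$. We study the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dY(t)=f(t,\xi,Y)\,dt+g(t,Y)\,dW(t),\qquad Y(0)=0,
\end{equation}
on $[0,T]$, together with its driftless version
\begin{equation}\label{sdeB}
dB(t)=g(t,B)\,dW(t),\qquad B(0)=0.
\end{equation}
The real functionals $f$ and $g$ are Borel and \emph{non-anticipative}: their values at time $t$ depend only on the restrictions of the paths to $[0,t]$. The hypotheses are that there are constants $K,L,\kappa$ such that, for all $t\in[0,T]$ and $\varphi,\psi,\tilde\psi\in C[0,T]$,
\begin{enumerate}
\item[\textbf{(L)}] $|f(t,\varphi,\psi)-f(t,\varphi,\tilde\psi)|^2+|g(t,\psi)-g(t,\tilde\psi)|^2\le K\|\psi-\tilde\psi\|_t^2$;
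\item[\textbf{(G)}] $|f(t,\varphi,\psi)|^2+|g(t,\psi)|^2\le L\left(1+\|\varphi\|_t^2+\|\psi\|_t^2\right)$;
\item[\textbf{(R)}] $|g(t,\psi)|\ge 1/\kappa>0$.
\end{enumerate}
Picard's iteration starts from $Y^{(0)}\equiv0$ and sets
\begin{equation}\label{picard}
Y^{(n)}(t)=\int_0^t f\big(s,\xi,Y^{(n-1)}\big)\,ds+\int_0^t g\big(s,Y^{(n-1)}\big)\,dW(s),\qquad n\ge1.
\end{equation}

Write $\mu_X$ for the law of a process $X$ and $\D{\cdot}{\cdot}$ for relative entropy. The main theorem of Ng and Han \cite[Theorem 1.1]{NgHan} asserts that, under (\textbf{L}), (\textbf{G}) and (\textbf{R}), the sequence $X^{(n)}=Y^{(n)}$ satisfies
\begin{enumerate}
\item[1)] $\lim_{n\to\infty}\D{\mu_{X^{(n)}}}{\mu_Y}=0$;
\item[2)] $\lim_{n\to\infty}\D{\mu_{X^{(n)}}}{\mu_B}=\D{\mu_Y}{\mu_B}$.
\end{enumerate}
Our aim is a short proof of this theorem. It cannot be proved exactly as stated, because it can fail when $g$ depends on the path.

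\begin{proposition}\label{example}
The coefficients $f\equiv0$ and $g(t,\psi)=2+\tanh\psi(t)$ satisfy \textup{(\textbf{L}), (\textbf{G})} and \textup{(\textbf{R})}, but $\mu_{Y^{(n)}}$ and $\mu_Y=\mu_B$ are mutually singular for every $n\ge1$. Hence 1) and 2) both fail for Picard's iteration.
\end{proposition}

The step of \cite{NgHan} that breaks down is the reduction to $g\equiv1$. Equation (24) there involves the density $d\mu_{Y^{(n)}}/d\mu_B$, which need not exist. The missing hypothesis is the following.
\begin{enumerate}
\item[\textbf{(Q)}] For all sufficiently large $n$, $\ g\big(t,Y^{(n)}\big)=g\big(t,Y^{(n-1)}\big)$ holds $dt\times d\p$-almost everywhere.
\end{enumerate}
Alternatively, one can keep the hypotheses and freeze only the drift. This gives the \emph{semi-implicit iteration}, in which $\hat Y^{(0)}\equiv0$ and $\hat Y^{(n)}$ solves the SDE
\begin{equation}\label{semi}
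\hat Y^{(n)}(t)=\int_0^t f\big(s,\xi,\hat Y^{(n-1)}\big)\,ds+\int_0^t g\big(s,\hat Y^{(n)}\big)\,dW(s),\qquad n\ge1.
\end{equation}
If $g$ depends only on $t$, then (\textbf{Q}) holds and the two iterations coincide. Our main result covers every case in which either assertion of Ng and Han is true.

\begin{theorem}\label{main}
Assume \textup{(\textbf{L}), (\textbf{G})} and \textup{(\textbf{R})}. Then $\D{\mu_Y}{\mu_B}<\infty$, and:
\begin{enumerate}
\item[(a)] For $X^{(n)}=Y^{(n)}$, each of 1) and 2) is equivalent to \textup{(\textbf{Q})}. In particular, both hold if $g$ depends only on $t$.
\item[(b)] For $X^{(n)}=\hat Y^{(n)}$, both 1) and 2) hold with no further assumption.
\end{enumerate}
\end{theorem}

By inequality (\ref{hellinger}) below, statement 1) has the following consequence.

\begin{corollary}
Under \textup{(\textbf{L}), (\textbf{G})} and \textup{(\textbf{R})}, $\mu_{\hat Y^{(n)}}\to\mu_Y$ in total variation. If \textup{(\textbf{Q})} holds as well, then $\mu_{Y^{(n)}}\to\mu_Y$ in total variation.
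\end{corollary}

For $g\equiv1$, the argument in \cite{NgHan} conditions on $\xi$ and expresses the densities through conditional expectations of the drift. It treats 2) first for drifts of bounded energy, using positive and negative moments of the densities. It then removes this restriction by stopping all the iterates simultaneously.

We replace these steps by one inequality, Lemma~\ref{key}: the density of the law of $X$, evaluated at $X$ and divided by the Girsanov exponential, has mean at most one. With reference measure $\mu_Y$, this gives 1) at once. With reference measure $\mu_B$, it controls the upper tails of the log-densities uniformly in $n$, so that 2) follows from 1). Besides basic It\^o calculus, the only result we quote is Girsanov's theorem for drifts of bounded energy.

The ingredients have a long history. The bound on relative entropy by the energy of the drift goes back to F\"ollmer \cite{Follmer}; a short proof for Wiener measure, by data processing and lower semicontinuity, is in Lehec \cite[Proposition 1]{Lehec}. Lemma~\ref{key} is a one-sided form of a known identity between the density and the conditional expectation of the Girsanov exponential; see Liptser and Shiryaev \cite[Theorem 7.1]{LS} and \"Ust\"unel \cite{Ustunel}. Ng and Han use that identity for bounded energy in \cite[Appendix E]{NgHan}. The one-sided form follows from the usual stopping argument and needs no exponential moments. The principle that convergence in variation and uniform integrability of log-densities give convergence of entropies is due to Dobrushin \cite{Dobrushin}, and we prove the case that we need. Separating path laws by their quadratic variations is classical. Relative entropy bounds for discretized Picard iterations with additive noise also appear in work on parallel sampling \cite{ACV}. Our contribution is the deduction of 2) from 1) through Lemma~\ref{key}, together with the correction of the statement.

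Section~\ref{prelim} collects the preliminaries and proves Lemma~\ref{key}. Section~\ref{proof} proves Theorem~\ref{main} and Proposition~\ref{example}. Section~\ref{application} applies the argument to mutual information. The standard $L^2$ theory of the equations is proved in the appendix.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

A \emph{set-up} is a probability space with a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, an $\{\mathcal F_t\}$-Brownian motion $W$, and an $\mathcal F_0$-measurable random path $\xi$ with the prescribed law $\mu_\xi$. By independence, the given pair $(\xi,W)$ forms a set-up with the usual augmentation of $\sigma(\xi)\vee\sigma(W(s):s\le t)$.

Let $\mathcal S$ be the Banach space of continuous adapted processes $X$ with finite norm $(\E\|X\|_T^2)^{1/2}$. We write $\mu_{\xi,X}$ for the law of $(\xi,X)$, and $a^+=\max(a,0)$. For a progressively measurable process $u$ with $\E\int_0^Tu^2\,dt<\infty$, put
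\[
\ell(u)=\int_0^T u(t)\,dW(t)+\frac12\int_0^T u^2(t)\,dt .
\]

\subsection{The $L^2$ Theory}

The following facts are standard; a proof is given in Appendix~\ref{appendix}.

\begin{proposition}\label{standard}
Assume \textup{(\textbf{L})} and \textup{(\textbf{G})}, and let $b=f$ or $b=0$.
\begin{enumerate}
\item[(i)] On every set-up, the equation $dZ=b(t,\xi,Z)\,dt+g(t,Z)\,dW$, $Z(0)=0$, has a solution $Z\in\mathcal S$. Any continuous adapted process that solves it up to a stopping time $\tau$ equals $Z$ on $[0,\tau]$. The law of $(\xi,Z)$ does not depend on the set-up, and $Z$ is independent of $\xi$ if $b=0$.
\item[(ii)] The processes $Y^{(n)}$ and $\hat Y^{(n)}$ are well defined in $\mathcal S$, and both sequences converge to $Y$ in $\mathcal S$.
\end{enumerate}
\end{proposition}

\subsection{Relative Entropy}

For probability measures $\mu\ll\nu$, the relative entropy is $\D{\mu}{\nu}=\int\log(d\mu/d\nu)\,d\mu$. If $\mu\not\ll\nu$, it is $+\infty$. Suppose that $\mu$ and $\nu$ have densities $p$ and $q$ with respect to a measure $\lambda$. Then $-\log x\ge1-x$ gives the familiar bound
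\begin{equation}\label{hellinger}
\D{\mu}{\nu}=-2\int_{\{p>0\}}p\log\sqrt{q/p}\,d\lambda\ \ge\ 2-2\int\sqrt{pq}\,d\lambda=\int(\sqrt p-\sqrt q)^2\,d\lambda .
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at least $\frac14\left(\int|p-q|\,d\lambda\right)^2$.

\subsection{Absolute Continuity and a Bound on the Density}

We use Girsanov's theorem in the following form \cite[Theorem 3.5.1 and Corollary 3.5.13]{KS}. If $\int_0^Tu^2\,dt$ is bounded by a constant, then $d\Q=e^{-\ell(u)}\,d\p$ defines a probability measure that is equivalent to $\p$ and agrees with $\p$ on $\mathcal F_0$. Under $\Q$, the process $W+\int_0^\cdot u\,dt$ is an $\{\mathcal F_t\}$-Brownian motion.

\begin{lemma}\label{key}
Assume \textup{(\textbf{L})} and \textup{(\textbf{G})}, and let $(b,Z)$ be $(f,Y)$ or $(0,B)$. Let $u$ be progressively measurable with $\E\int_0^Tu^2\,dt<\infty$, and let $X$ be a continuous adapted process with
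\[
dX(t)=b(t,\xi,X)\,dt+g(t,X)\big(u(t)\,dt+dW(t)\big),\qquad X(0)=0.
\]
Then $\mu_X\ll\mu_Z$, and the density $p=d\mu_X/d\mu_Z$ satisfies
\begin{equation}\label{keyineq}
\E\big[p(X)\,e^{-\ell(u)}\big]\le1 .
\end{equation}
Consequently,
\begin{equation}\label{energy}
\D{\mu_X}{\mu_Z}\le\frac12\,\E\int_0^Tu^2(t)\,dt .
\end{equation}
The same conclusions hold with the pairs $(\xi,X)$ and $(\xi,Z)$ in place of $X$ and $Z$.
\end{lemma}

\begin{proof}
For $m\ge1$, let $\tau_m=T\wedge\inf\{t:\int_0^tu^2\,ds\ge m\}$ and $v=u\1_{[0,\tau_m]}$. By Girsanov's theorem, $\xi$ and $V=W+\int_0^\cdot v\,dt$ form a set-up under $d\Q=e^{-\ell(v)}\,d\p$. On this set-up, let $Z'$ solve
\[
dZ'=b(t,\xi,Z')\,dt+g(t,Z')\,dV,\qquad Z'(0)=0.
\]
The process $X$ solves the same equation up to $\tau_m$. By Proposition~\ref{standard}(i), $X=Z'$ on $[0,\tau_m]$, and $(\xi,Z')$ has law $\mu_{\xi,Z}$ under $\Q$. On the event $\{\tau_m=T\}$ we also have $\ell(u)=\ell(v)$. Hence, for every Borel $h\ge0$,
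\[
\E\big[h(X)\,e^{-\ell(u)}\1_{\{\tau_m=T\}}\big]=\E_{\Q}\big[h(Z')\1_{\{\tau_m=T\}}\big]\le\int h\,d\mu_Z .
\]
The events $\{\tau_m=T\}$ increase to an event of probability one, so
\[
\E\big[h(X)\,e^{-\ell(u)}\big]\le\int h\,d\mu_Z .
\]
Taking $h$ to be the indicator of a $\mu_Z$-null set shows that $\mu_X\ll\mu_Z$. Taking $h=p$ gives (\ref{keyineq}). To obtain (\ref{energy}), take expectations in
\[
\log p(X)\le\ell(u)+p(X)e^{-\ell(u)}-1 .
\]
For the pairs, use test functions $h(\xi,X)$ throughout.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

We first prove (b) and the sufficiency of (\textbf{Q}) in (a) together. Let $X^{(n)}=\hat Y^{(n)}$, or assume (\textbf{Q}) and let $X^{(n)}=Y^{(n)}$. In both cases $X^{(n)}\to Y$ in $\mathcal S$, and there is an $n_0\ge1$ such that
\begin{equation}\label{recursion}
dX^{(n)}(t)=f\big(t,\xi,X^{(n-1)}\big)\,dt+g\big(t,X^{(n)}\big)\,dW(t),\qquad n\ge n_0 .
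\end{equation}
We allow $n=\infty$ in (\ref{recursion}) by reading both $X^{(n)}$ and $X^{(n-1)}$ as $Y$.

\subsection{Proof of 1)}\label{proof1}

For $n_0\le n<\infty$, apply Lemma~\ref{key} to $X^{(n)}$ with $(b,Z)=(f,Y)$ and
\[
u(t)=\frac{f\big(t,\xi,X^{(n-1)}\big)-f\big(t,\xi,X^{(n)}\big)}{g\big(t,X^{(n)}\big)} .
\]
By (\ref{energy}), (\textbf{L}) and (\textbf{R}),
\begin{equation}\label{rate1}
\D{\mu_{X^{(n)}}}{\mu_Y}\le\frac{\kappa^2KT}{2}\,\E\big\|X^{(n)}-X^{(n-1)}\big\|_T^2\longrightarrow0 .
\end{equation}

\subsection{Proof of 2)}\label{proof2}

For $n_0\le n\le\infty$, apply Lemma~\ref{key} to $X^{(n)}$ with $(b,Z)=(0,B)$ and
\[
u_n(t)=\frac{f\big(t,\xi,X^{(n-1)}\big)}{g\big(t,X^{(n)}\big)} .
\]
Write $\ell_n=\ell(u_n)$, $p_n=d\mu_{X^{(n)}}/d\mu_B$ and $D_n=\D{\mu_{X^{(n)}}}{\mu_B}$. By (\textbf{G}) and (\textbf{R}),
\[
\int_0^Tu_n^2\,dt\le\kappa^2LT\Big(1+\|\xi\|_T^2+\big\|X^{(n-1)}\big\|_T^2\Big).
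\]
So every $D_n$, including $D_\infty=\D{\mu_Y}{\mu_B}$, is finite by (\ref{energy}). The right side converges in $L^1$ as $n\to\infty$. Hence the variables $\int_0^Tu_n^2\,dt$ are uniformly integrable, and the variables $\int_0^Tu_n\,dW$ are bounded in $L^2$. Thus $\{\ell_n\}$ is uniformly integrable, and
\[
\varepsilon(k):=\sup_{n_0\le n\le\infty}\E(\ell_n-k)^+\longrightarrow0\qquad(k\to\infty).
\]

Fix $k>0$. The identity $a=2k-(2k-a)^++(a-2k)^+$, applied to $a=\log p_n(X^{(n)})$, gives
\begin{equation}\label{split}
D_n=2k-\int h_k(p_n)\,d\mu_B+\E\big(\log p_n(X^{(n)})-2k\big)^+ .
\end{equation}
Here $h_k(x)=x(2k-\log x)^+$, with $h_k(0)=0$, is bounded and uniformly continuous on $[0,\infty)$. By 1) and (\ref{hellinger}), $p_n\to p_\infty$ in $\mu_B$-measure. So the integral in (\ref{split}) converges to its value at $n=\infty$.

For the last term in (\ref{split}), the inequality $(a+a')^+\le a^++e^{a'}$ and (\ref{keyineq}) give, for $n_0\le n\le\infty$,
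\[
0\le\E\big(\log p_n(X^{(n)})-2k\big)^+\le\E(\ell_n-k)^++e^{-k}\,\E\big[p_n(X^{(n)})e^{-\ell_n}\big]\le\varepsilon(k)+e^{-k}.
\]
Therefore $\limsup_{n\to\infty}|D_n-D_\infty|\le\varepsilon(k)+e^{-k}$. Letting $k\to\infty$ proves 2).

\subsection{Necessity of (Q)}

For $n\ge1$, let $A_n$ be the event that $g(t,Y^{(n)})=g(t,Y^{(n-1)})$ for almost every $t$. Condition (\textbf{Q}) says that $\p(A_n)=1$ for all large $n$. Put
\[
q_j(t,\psi)=\sum_{i=1}^{2^j}\big(\psi(it2^{-j})-\psi((i-1)t2^{-j})\big)^2 .
\]
For a continuous semimartingale $X$, the sums $q_j(t,X)$ converge in probability to the quadratic variation of $X$ at time $t$ \cite[Chapter IV, \S1]{RY}.

Fix $n$. Choose a subsequence of the indices $j$ along which this convergence is almost sure for $X=Y,B,Y^{(n)}$ and all rational $t\in[0,T]$. Let $\Gamma$ be the Borel set of paths $\psi$ such that, along this subsequence,
\[
q_j(t,\psi)\longrightarrow\int_0^tg^2(s,\psi)\,ds\qquad\text{for all rational }t\in[0,T].
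\]
The quadratic variation of $Y^{(n)}$ is $\int_0^tg^2(s,Y^{(n-1)})\,ds$. So, up to a null event, $Y^{(n)}\in\Gamma$ exactly when $g^2(t,Y^{(n)})=g^2(t,Y^{(n-1)})$ for almost every $t$. The squares can be dropped: by (\textbf{L}) and (\textbf{R}), $g(t,\cdot)$ is continuous and nowhere zero on the connected space $C[0,T]$, so it has constant sign. We conclude that
\begin{equation}\label{support}
\mu_Y(\Gamma)=\mu_B(\Gamma)=1,\qquad\mu_{Y^{(n)}}(\Gamma)=\p(A_n).
\end{equation}

If (\textbf{Q}) fails, then $\p(A_n)<1$ for infinitely many $n$. For these $n$, (\ref{support}) shows that $\D{\mu_{Y^{(n)}}}{\mu_Y}=\D{\mu_{Y^{(n)}}}{\mu_B}=\infty$. Since $\D{\mu_Y}{\mu_B}<\infty$, both 1) and 2) fail. Theorem~\ref{main} is proved. \qed

\begin{proof}[Proof of Proposition~\ref{example}]
The hypotheses hold with $K=1$, $L=9$ and $\kappa=1$. Since $\tanh$ is injective and the paths are continuous, $A_n$ is the event that $Y^{(n)}=Y^{(n-1)}$ on $[0,T]$. As $Y^{(1)}=2W$ and $Y^{(0)}=0$, we have $\p(A_1)=0$.

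Let $n\ge2$. On $A_n$, the sums $q_j(t,Y^{(n)})$ and $q_j(t,Y^{(n-1)})$ coincide. Hence, almost surely on $A_n$,
\[
\int_0^tg^2\big(s,Y^{(n-1)}\big)\,ds=\int_0^tg^2\big(s,Y^{(n-2)}\big)\,ds\qquad\text{for all }t\in[0,T].
\]
Since $g>0$, this gives $\p(A_n)\le\p(A_{n-1})$. So $\p(A_n)=0$ for all $n\ge1$, and (\ref{support}) gives the singularity.
\end{proof}

\section{Application in Information Theory}\label{application}

For $g\equiv1$, equation (\ref{sde}) describes a Gaussian channel with feedback, with message $\xi$ and output $Y$. The mutual information between $\xi$ and a process $X$ is $I(\xi;X)=\D{\mu_{\xi,X}}{\mu_\xi\times\mu_X}$. The next theorem recovers \cite[Theorem 4.1]{NgHan} with a faster rate.

\begin{theorem}\label{mi}
Assume \textup{(\textbf{L}), (\textbf{G})} and \textup{(\textbf{R})}. Let $X^{(n)}=\hat Y^{(n)}$, or assume \textup{(\textbf{Q})} and let $X^{(n)}=Y^{(n)}$. Then $I(\xi;X^{(n)})\to I(\xi;Y)<\infty$.

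Suppose in addition that $g\equiv1$ and that, for some constant $M$,
\begin{enumerate}
\item[\textup{\textbf{(B)}}] $\int_0^Tf^2(t,\varphi,\psi)\,dt\le M$ for all $\varphi,\psi\in C[0,T]$.
\end{enumerate}
Then, for every $n\ge1$,
\begin{equation}\label{mirate}
\big|I(\xi;Y^{(n)})-I(\xi;Y)\big|\le6\,(M+4)^{3/2}\,\frac{(\sqrt K\,T)^n}{(n-1)!}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{key} holds for pairs, so Sections~\ref{proof1} and~\ref{proof2} apply without change to $\mu_{\xi,X^{(n)}}$, $\mu_{\xi,Y}$ and $\mu_{\xi,B}=\mu_\xi\times\mu_B$. Factoring the density of $\mu_{\xi,X^{(n)}}$ gives
\begin{equation}\label{chain}
I(\xi;X^{(n)})=\D{\mu_{\xi,X^{(n)}}}{\mu_{\xi,B}}-\D{\mu_{X^{(n)}}}{\mu_B},\qquad n_0\le n\le\infty .
\end{equation}
Both terms are finite and converge to their values at $n=\infty$. This proves the first assertion.

Now let $g\equiv1$ and assume (\textbf{B}). We may take $\kappa=n_0=1$, and we keep the notation of Section~\ref{proof2}. For $n\ge1$ the noise cancels in $Y^{(n+1)}-Y^{(n)}$, so
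\[
\big\|Y^{(n+1)}-Y^{(n)}\big\|_t\le\sqrt K\int_0^t\big\|Y^{(n)}-Y^{(n-1)}\big\|_s\,ds .
\]
By induction, $\|Y^{(n)}-Y^{(n-1)}\|_t\le\|Y^{(1)}\|_T\,(\sqrt K\,t)^{n-1}/(n-1)!$. Moreover, $\E\|Y^{(1)}\|_T^2\le2T(M+4)$ by (\textbf{B}) and Doob's inequality. Thus (\ref{hellinger}) and (\ref{rate1}) give
\begin{equation}\label{delta}
\left(\int(\sqrt{p_n}-\sqrt{p_\infty})^2\,d\mu_B\right)^{1/2}\le\delta_n:=\sqrt{M+4}\;\frac{(\sqrt K\,T)^n}{(n-1)!}.
\end{equation}

Let $w(x)=x(1+|\log x|)^2$, with $w(0)=0$. For $x\ge y>0$,
\[
x\log x-y\log y=(x-y)\log x+y\log(x/y),
\]
and $0\le y\log(x/y)\le x-y\le2\sqrt x\,(\sqrt x-\sqrt y)$. By symmetry and continuity,
\begin{equation}\label{xlogx}
|x\log x-y\log y|\le2\,|\sqrt x-\sqrt y|\,\sqrt{w(x)+w(y)}\qquad(x,y\ge0).
\end{equation}

For $1\le n\le\infty$, put $\eta_n=\log p_n(X^{(n)})$. Then
\[
|\eta_n|\le|\ell_n|+(\eta_n-\ell_n)^++(-\eta_n)^+ .
\]
By (\textbf{B}), the first term has $L^2$ norm at most $\sqrt M+M/2$. Each of the other two has $L^2$ norm at most $1$. Indeed, $(a^+)^2\le e^a$, while $\E e^{\eta_n-\ell_n}\le1$ by (\ref{keyineq}) and $\E e^{-\eta_n}=\mu_B(p_n>0)\le1$. Hence
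\[
\int w(p_n)\,d\mu_B=\E(1+|\eta_n|)^2\le\big(3+\sqrt M+M/2\big)^2\le(M+4)^2 .
\]
With (\ref{delta}), (\ref{xlogx}) and the Cauchy--Schwarz inequality, this gives $|D_n-D_\infty|\le2\sqrt2\,(M+4)\,\delta_n$. The same argument for pairs gives the same bound for the first term of (\ref{chain}). Since $4\sqrt2<6$, (\ref{mirate}) follows.
\end{proof}

\begin{remark}
Under the same assumptions, the bound in \cite[Theorem 4.1]{NgHan} is at best of order $C^n/\sqrt{(n-1)!}$ for a constant $C$. In (\ref{mirate}), the square root of the factorial is replaced by the factorial itself.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{standard}}\label{appendix}

This is the usual contraction argument; compare \cite[Section 5.2]{KS}. For continuous adapted processes $X$ and $U$, put
\[
\Phi(X,U)(t)=\int_0^tb(s,\xi,X)\,ds+\int_0^tg(s,U)\,dW(s).
\]
The Cauchy--Schwarz and Doob inequalities, with (\textbf{G}), show that $\Phi$ maps $\mathcal S\times\mathcal S$ into $\mathcal S$. With (\textbf{L}), they show that for every stopping time $\tau$,
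\begin{equation}\label{contraction}
\E\big\|\Phi(X,U)-\Phi(\tilde X,\tilde U)\big\|_{t\wedge\tau}^2\le2K\int_0^t\Big(T\,\E\|X-\tilde X\|_{s\wedge\tau}^2+4\,\E\|U-\tilde U\|_{s\wedge\tau}^2\Big)ds .
\end{equation}

\emph{Proof of (i).} Let $c=2K(T+4)$. By (\ref{contraction}), the $n$-fold iterate of $X\mapsto\Phi(X,X)$ has Lipschitz constant at most $((cT)^n/n!)^{1/2}$ on $\mathcal S$. So this map has a unique fixed point $Z\in\mathcal S$, and its iterates $Z^{(n)}$, started from $0$, converge to $Z$.

Suppose that $X$ solves the equation up to $\tau$. Apply (\ref{contraction}) with the stopping time $\tau\wedge\inf\{t:|X(t)-Z(t)|\ge j\}$, use Gronwall's inequality, and let $j\to\infty$. This gives $X=Z$ on $[0,\tau]$.

An It\^o integral is the limit in probability of the sums obtained by replacing the integrand, on each dyadic interval, by its average over the preceding one (and by $0$ on the first). By induction, the law of $(\xi,W,Z^{(n)})$ is therefore determined by the law of $(\xi,W)$, which is $\mu_\xi\times\mu_W$ on every set-up. Passing to the limit gives the claim about the law of $(\xi,Z)$. If $b=0$, the same induction shows that each $Z^{(n)}$, and hence $Z$, is almost surely a measurable function of $W$. So $Z$ is independent of $\xi$.

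\emph{Proof of (ii).} Take $b=f$. Then $Y^{(n)}=Z^{(n)}\to Y$ in $\mathcal S$. The same fixed point argument, applied to $U\mapsto\Phi(\hat Y^{(n-1)},U)$, defines $\hat Y^{(n)}\in\mathcal S$. By (\ref{contraction}), the functions $e_n(t)=\E\|\hat Y^{(n)}-Y\|_t^2$ satisfy
\[
e_n(t)\le2KT\int_0^te_{n-1}(s)\,ds+8K\int_0^te_n(s)\,ds .
\]
Gronwall's inequality gives $e_n(t)\le c'\int_0^te_{n-1}(s)\,ds$ with $c'=2KTe^{8KT}$. Hence $e_n(T)\le e_0(T)\,(c'T)^n/n!\to0$. \qed

\end{document}
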